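# Output-Polynomial Refinement in Model Inference with Literals of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A top-down model inference system remembers the hypotheses it has refuted and conjectures the most general ones that remain. Van der Laag and Nienhuys-Cheng showed how to search with one reduced sentence from each equivalence class under subsumption, and left open whether the smaller number of hypotheses makes up for the time needed to compute them. Fix a finite first order language and a bound on the size of a single literal. In this article we prove that, among the sentences with at most $m$ literals, the most general unrefuted ones can be computed in time polynomial in $m$ and in the number of inequivalent hypotheses refuted or returned. The refuted set may be any set closed under generalization. Function symbols and all patterns of shared variables are allowed, and the result also holds for Horn sentences. Hence a whole top-down search takes output-polynomial time, apart from testing hypotheses against the data. The degree of the polynomial depends on the language and on the size bound for literals.

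## 1 Introduction

Shapiro's Model Inference System [14] searches for a theory from general to specific: a hypothesis that turns out to be false is replaced by its refinements. Many sentences are equivalent under subsumption, so one would like to visit only the reduced sentence of each class. Van der Laag and Nienhuys-Cheng [15] discovered that Shapiro's refinement operator for reduced sentences is incomplete. They gave a complete operator $\rho_{\mathrm r}$ for the sentences with at most $m$ literals, each of size at most $k$. It uses *inverse reduction*, which generates the non-reduced equivalents of the sentence being refined. They expected the smaller number of hypotheses to compensate for this work, and left the matter to future research.

We study the following precise form of their question. Can the search be carried out in time polynomial in the number of inequivalent hypotheses that it considers? There are two obstacles. First, a search with only three hypotheses may involve exponentially many equivalent sentences. Second, subsumption is NP-complete and being reduced is coNP-complete, already for one binary predicate [5, 6].

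We show that the answer is yes for every fixed finite language and every fixed $k$. The number $m$ is part of the input, and one polynomial works for all sets of refuted hypotheses that are closed under generalization.

The proof divides sentences into *thin* and *thick* ones. Thin sentences are easy to reduce and to list. A thick sentence that is $F$ literals below the bound $m$ has, up to a polynomial factor, at least $F^{\Omega(F)}$ inequivalent generalizations within the bound. If it is refuted, then so are all of these. Conversely, if no refuted thick sentence is more than $F$ literals below the bound, then inverse reduction has to add only $O(F)$ literals, in a bounded number of places, and the subsumption tests take time $m^{O(1)}F^{O(F)}$. So the expensive operations are needed only when there are enough hypotheses to pay for them.

In Sect. 2 we state the theorem. Sect. 3 describes thin and thick sentences, and Sect. 4 gives two lower bounds on the number of hypotheses. The algorithm is in Sect. 5. In Sect. 6 we apply it to model inference, and in Sect. 7 we compare it with earlier work.

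## 2 Subsumption, Reduction and Borders

### 2.1 Subsumption and Reduction

A *sentence* is a finite set of literals. We write $p\succeq q$ ($p$ *subsumes*, or *generalizes*, $q$) if $p\theta\subseteq q$ for some substitution $\theta$. We write $p\sim q$ if also $q\succeq p$, and $p\succ q$ if not. A sentence is *reduced* if it is not equivalent to a proper subset. Alphabetical variants are identified, and $p-L$ stands for $p\setminus\{L\}$.

The measure rsize is the number of symbol occurrences minus the number of distinct variables. A substitution is *elementary* for $p$ if it identifies two variables of $p$, or replaces a variable of $p$ by $f(y_1,\dots,y_n)$ with distinct new variables $y_i$ and $n\geq0$. We use the following known facts.

**Lemma 1.**

1. [11], [15, Lemma 3] *Equivalent reduced sentences are variants. Every sentence $q$ has a reduced subset $r$ and a substitution $\theta$, called a retraction, such that $q\theta=r$ and $\theta$ fixes the variables of $r$.*
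2. [13, Theorem 4], [15, Sect. 3.3] *If $q=p\theta$ and $|q|=|p|$, then a variant of $q$ is obtained from $p$ by a sequence of elementary substitutions, each of which increases* rsize.

### 2.2 The Border of a Set of Hypotheses

Fix a set $\Lambda$ of *allowed* literals that is closed under generalization and finite up to variants. The main example is the set of literals of rsize at most $k$ in a finite language. All sentences below consist of allowed literals. All constants, including those in $O(\cdot)$, depend on $\Lambda$ only, unless stated otherwise.

Let $\mathcal S_m$ be the set of sentences with at most $m$ literals. In the main example this is the space newsize $\leq(k,m)$ of [15]. Let $\mathcal H_m$ be the set of Horn sentences in $\mathcal S_m$.

**Definition 2.** A set $V\subseteq\mathcal S_m$ is *closed* if it contains every sentence of $\mathcal S_m$ that subsumes one of its members. The *list* of $V$ consists of its reduced members. The *border* $\partial V$ is the set of reduced $q\in\mathcal S_m\setminus V$ such that every $p\in\mathcal S_m$ with $p\succ q$ is in $V$. By $N(V)$ we denote the number of sentences in the list and the border together. The same definitions apply with $\mathcal H_m$ in place of $\mathcal S_m$.

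We think of $V$ as the refuted hypotheses and of $\partial V$ as the current theory. Since the space is finite, every sentence of the space outside $V$ is subsumed by a member of $\partial V$.

**Theorem 3.** *For every fixed $\Lambda$ there is an algorithm that, given $m$ and the list of a closed set $V\subseteq\mathcal S_m$, computes $\partial V$ in time polynomial in $m$ and $N(V)$. The same holds for $\mathcal H_m$.*

*Example 1.* Let $\Lambda$ consist of the variants of $P(x,y)$, let $m\geq2$, and let $V$ be the set of generalizations of $\{P(x,y)\}$. Its list consists of $\Box$ and $\{P(x,y)\}$, and its border of $\{P(x,y),P(y,z)\}$. So $N(V)=3$. Yet every bipartite graph with $m$ edges, directed from one side to the other, gives a sentence equivalent to $\{P(x,y)\}$.

## 3 Thin and Thick Sentences

### 3.1 Features, Blocks and Clouds

We regard $P$ and $\neg P$ as unrelated predicate symbols, and a literal as a tree whose *leaves* are variables and constants. The graph $\Gamma(p)$ has the literals of $p$ as vertices, two being adjacent if they have a leaf in common. *Connected* and *component* refer to this graph.

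An *address* is a nonempty sequence of *steps* $(s,i)$, starting at the predicate symbol. The step $(s,i)$ leads from the symbol $s$ to its $i$-th argument, and is *unary* if $s$ is. The term at address $\alpha$ in $L$, if there is one, is $L|\alpha$. Only finitely many addresses occur in allowed literals.

An address is *branching* if it has a step that is not unary, and a literal is branching if it has such an address. Other literals have at most one leaf. The *stem* of a branching literal is its sequence of symbols from the predicate down to the first symbol of arity at least 2. The arity of that symbol is the arity of the stem, and the addresses of its arguments are the *ports*. In a function-free language, stems are predicates and ports are argument positions.

If $\alpha=\gamma(s,i)\gamma'$ and $i'\neq i$ is another argument of $s$, then $\gamma(s,i')$ is a *side address* of $\alpha$. We call $\alpha$ *free* if it has at least two side addresses. A *junction* is a pair $\{\alpha,\beta\}$ of different branching addresses that do not end in the same unary step.

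**Definition 4.** Let $L\in p$, and let $\alpha$ be a branching address of $L$.

- $L$ has the *symbol feature* $(\alpha,f)$ if $L|\alpha$ begins with the function symbol or constant $f$.
- $L$ has the *sharing feature* $(\alpha,\beta)$ if $L|\alpha=L'|\beta$ for some $L'\in p$, where $\beta\neq\alpha$ and the two addresses do not end in the same unary step. We call $L'$ a *partner* of $L$. It may be $L$ itself.

Both features have address $\alpha$. We put $(\alpha,f)<j$ if the address of the feature $j$ begins with $\alpha(f,i)$ for some $i$, and write ${\downarrow}j$ for the chain of features $\leq j$.

A literal with feature $j$ has all of ${\downarrow}j$. Sharing features are maximal. The minimal features, called *roots*, are those whose address is a port.

**Definition 5.** Two literals are *linked* if they have the same term at the same branching address. A *block* of $p$ is a maximal set of branching literals connected by links. Its features are those of its literals. A block is *linear* if its features are pairwise comparable. It is *double* if its stem is binary and it has exactly two features, both roots. Otherwise it is *bad*.

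For a junction $\{\alpha,\beta\}$, form a graph with nodes $(\alpha,B)$ and $(\beta,B)$ for all blocks $B$. Every term that occurs at $\alpha$ in $B$ and at $\beta$ in $B'$ is an edge between $(\alpha,B)$ and $(\beta,B')$. A *cloud* is a component of this graph with at least one edge. If $(\alpha,B)$ is a node of the cloud and $j$ is a feature of $B$ incomparable with $(\alpha,\beta)$, then $(\alpha,j)$ is an *exit* of the cloud. The same applies with $\alpha$ and $\beta$ interchanged. A cloud is *bad* if it has at least two exits, unless its exits are exactly $(\alpha,(\alpha,a))$ and $(\beta,(\beta,a))$ for a constant $a$.

A sentence is *thick* if it has a bad block or a bad cloud, and *thin* otherwise.

Thickness can be tested in polynomial time, and a sentence is thick iff one of its components is. Substitutions preserve features and links. Therefore, **if $p$ is thick and $p\succeq q$, then $q$ is thick.**

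*Example 2.* In $\{P(x,y),P(y,z),P(z,u)\}$ every literal is a block. The middle one is double and the others are linear. There are two clouds, with edges $y$ and $z$, and each has one exit. So the sentence is thin. Adding $P(u,w)$ gives the cloud of $z$ a second exit and makes the sentence thick.

We will use two observations repeatedly.

- Suppose a leaf occurs in a branching literal $L$, and at a different address in some literal. Cancelling equal unary steps at the ends of the two addresses gives a sharing feature of $L$. So branching literals with a common leaf are linked, or share a term at a junction.
- A link can be taken at an address that does not end in a unary step, and we always do so. If this address is not a port, then it is free, and it passes through a root symbol feature of both literals.

Literals with the same binary stem form a bipartite *port graph*. Its vertices are the pairs (port, term), and each literal is an edge. A root feature can be regarded as a property of a vertex. A *zigzag* is a path in the port graph whose inner vertices hold variables that occur nowhere else in the sentence.

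### 3.2 The Structure of Thin Sentences

**Definition 6.** A *pattern* consists of at most three *roles*, each with a stem and a set of features. There are two kinds.

1. There is a *central* role. Its feature set $\Phi$ is empty, or of the form ${\downarrow}j$, or consists of two roots of a binary stem. For each $(\alpha,\beta)\in\Phi$ with $\beta$ branching, there is an *outer* role with features ${\downarrow}(\beta,\alpha)$. The feature $(\alpha,\beta)$ *leads* from the central role to this outer role, and $(\beta,\alpha)$ leads back.
2. There are two roles, with features $\{(\alpha,\beta),(\alpha,a)\}$ and $\{(\beta,\alpha),(\beta,a)\}$. Here $\alpha\neq\beta$ are ports of binary stems and $a$ is a constant. The sharing feature of each role leads to the other role.

A *labelling* of $p$ assigns roles of one pattern to the branching literals of $p$, subject to three conditions. Each literal has the stem of its role and only features of its role. Linked literals have the same role. If $L|\alpha=L'|\beta$ for a junction $\{\alpha,\beta\}$, then $(\alpha,\beta)$ leads from the role of $L$ to that of $L'$.

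There are finitely many patterns. Every instance of the three conditions involves at most two literals.

**Lemma 7.** *A connected sentence is thin iff it has a labelling.*

*Proof.* In a labelled sentence each block has one role, so no block is bad. In a cloud of $\{\alpha,\beta\}$, all $\alpha$-nodes have one role and all $\beta$-nodes have one role. For a pattern of the first kind, one of these is outer and gives no exit, and the other is central and gives at most one. A pattern of the second kind gives at most the exceptional pair of exits.

Conversely, let $p$ be connected and thin. We may assume that it has branching literals. Its blocks are connected to each other through clouds. A linear block has at most one sharing feature, so it occurs as at most one node of a cloud. There are three cases.

(i) All blocks are linear. Then there is one block and no cloud, or one cloud of a junction $\{\alpha,\beta\}$ that contains all blocks. Use the first kind of pattern, with $\Phi$ equal to the features of the block or to ${\downarrow}(\alpha,\beta)$, respectively.

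(ii) Some cloud has the exceptional pair of exits. The blocks giving these exits are double, so $\alpha$ and $\beta$ are ports of binary stems. No block of the cloud has another sharing feature, so the cloud contains all blocks. Use the second kind of pattern.

(iii) Every cloud has at most one exit, and some block $B$ is double, with features $\Phi=\{j_1,j_2\}$. Suppose $j_1=(\alpha,\beta)$ with $\beta$ branching. The cloud of $(\alpha,B)$ has the single exit $(\alpha,j_2)$. So its $\alpha$-nodes have features within $\Phi$, and its $\beta$-nodes have features ${\downarrow}(\beta,\alpha)$. Give them the central and the outer role, respectively. The same applies to $j_2$. Only double blocks connect different clouds, and all double blocks reached in this way have features $\Phi$. Repeating the argument therefore labels all of $p$. □

**Lemma 8.** *A reduced thin sentence has $O(1)$ components. Each has $O(1)$ literals, or consists of a zigzag and at most two more literals. Consequently:*

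1. *A list containing all reduced thin sentences of $\mathcal S_m$ can be made in time $m^{O(1)}$.*
2. *Only $O(1)$ literals of a reduced thin sentence have a feature or a stem of arity at least 3.*
3. *For thin $p$ and arbitrary $t$, we can decide $p\succeq t$ in polynomial time.*

*Proof.* Let $p$ be connected and thin. If it has no branching literal, then it has at most one leaf, and hence $O(1)$ literals. Otherwise we construct a map $\varphi$ from its branching literals into $p$ that preserves stems, features, equality of terms at a common branching address, and equality of terms at a junction.

Such a map is induced by a substitution $\theta$. Send the variable at address $\alpha$ in $L$ to $\varphi(L)|\alpha$; this is well defined by the first observation above. A non-branching literal $M$ is a partner of some $L$ for a feature $(\alpha,\beta)$ with $\beta$ not branching. A literal is determined by its term at such a $\beta$, so $M\theta$ is the corresponding partner of $\varphi(L)$. Thus $p\theta\subseteq p$.

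We follow the cases of Lemma 7. In case (i), map all central literals to one literal that has all of $\Phi$, and all outer literals to a partner of it. In case (ii), map the two roles to two literals with $a$ at $\alpha$ and at $\beta$.

In case (iii), let $X_i$ be the set of vertices with feature $j_i$ in the port graph of the central literals. In a double block, a shortest sequence of linked literals from $j_1$ to $j_2$ uses only links at ports, since any other link gives both literals $j_1$ or gives both $j_2$. So the port graph has a path from $X_1$ to $X_2$. Let $v_0,\dots,v_d$ be a shortest one.

If $d=0$, map all central literals to one literal at $v_0$. Otherwise map a vertex at distance $e\leq d$ from $X_1$ to $v_e$. Map every other vertex to whichever of $v_{d-1},v_d$ has the same port. This sends edges to edges, $X_1$ to $v_0$, and $X_2$ to $v_d$. Map the outer literals for $j_1$ and $j_2$ to fixed partners at $v_0$ and $v_d$. A link between central literals that is not at a port passes through $j_1$ or $j_2$, so it is preserved as well. The image is a zigzag with at most two partners, or has at most three literals.

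In every case we have found, in polynomial time, an equivalent subset of the stated form. This describes the components of a reduced thin sentence. If two components agree except for the lengths of their zigzags, then these lengths have the same parity and the longer component subsumes the shorter. So there are only $O(1)$ components, and 1 and 2 follow.

For 3, treat each component separately and replace it by the subset just found. Try all images of the $O(1)$ literals that are not inner literals of the zigzag. Then follow the zigzag, keeping the set of possible images of the current literal. □

### 3.3 The Structure of Thick Sentences

A thick sentence is *minimal* if all its proper subsets are thin. It is then connected and reduced.

**Lemma 9.** *If $z$ is minimal thick, then all degrees in $\Gamma(z)$ are $O(1)$, and only $O(1)$ of them differ from 2.*

*Proof.* We first show that every spanning tree of $\Gamma(z)$ has $O(1)$ end vertices. Fix a branching literal $L_0$. For each end vertex $L\neq L_0$, the sentence $z-L$ is connected and thin, so it has a labelling. If there are enough end vertices, then three of these labellings use the same pattern and give $L_0$ the same role. Roles propagate uniquely along the tree, so the three labellings agree wherever they are defined. Any two literals of $z$ lie together in one of the three sentences. Hence the labellings combine to a labelling of $z$, contradicting Lemma 7.

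The rest is a standard fact about graphs (cf. [7]). The edges at any vertex extend to a spanning tree, so the degrees are bounded. Take a spanning tree with as many end vertices as possible. Call a vertex ordinary if it and its tree neighbours have tree degree 2. All but $O(1)$ vertices are ordinary. Suppose a non-tree edge $uv$ joined two ordinary vertices. Adding it, and deleting the first edge of the tree path from $u$ to $v$, would create one more end vertex. So there are only $O(1)$ non-tree edges. □

Next we describe standard generalizations of thick sentences. A *chain* is a sequence of literals in which each shares one variable, a *joint*, with the next. A joint is a link, or else a *turn*, whose two addresses form a junction. An end literal may *carry* a feature. For $(\alpha,f)$, this means that it has $f$, applied to new variables, at $\alpha$. For $(\alpha,\beta)$, it has a variable at $\alpha$ that occurs at $\beta$ in one additional literal. All these literals are as general as the requirements permit. In particular, all other variables occur only once.

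**Definition 10.** A *frame* is a sentence of one of the following types.

- **A.** A chain without turns whose ends carry incomparable features $j_1$ and $j_2$. Each $j_i$ occurs in only one literal of the chain, under a different port than the link of that literal. Either some link is at a free address, or $j_1$ is not a root.
- **B.** Three zigzags that start at one vertex of the port graph and carry three different roots at their other ends. No constant occurs twice.
- **C.** A chain whose turns $x_1,\dots,x_r$ ($r\geq1$) belong to one junction $\{\alpha,\beta\}$. The part between two consecutive turns has both at $\alpha$ and has only features in ${\downarrow}(\alpha,\beta)$, or the same with $\alpha$ and $\beta$ interchanged. The parts before $x_1$ and after $x_r$ are zigzags that carry roots at their outer ends. These roots give the cloud of the turns two different exits. No constant occurs twice.
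- **D.** As in C, except that $\alpha$ and $\beta$ are the ports of a binary stem and a single zigzag closes the chain to a cycle. This zigzag has $x_1$ at $\alpha$ at one end, and $x_r$ at $\beta$ at the other.

Frames of types A and B have a bad block, and those of types C and D have a bad cloud.

**Lemma 11.** *There is a constant $c$ such that every thick sentence $z$ is subsumed by a frame with at most $|z|+c$ literals.*

*Proof.* We select sequences of literals in $z$ and *unfold* them: each literal is generalized so that only its joints and the chosen end features remain. This gives a chain if, in each literal, neither of the two relevant addresses is a prefix of the other. For an inner literal of a shortest linked sequence this is automatic, since otherwise its neighbours would be linked at the longer address. Apart from $O(1)$ copies and partners, every literal of $z$ will be used at most once.

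*Suppose $z$ has a bad block.* Given incomparable features $j_1,j_2$, take a shortest linked sequence from one to the other. If an end literal has its feature and its link under the same port, insert a copy of it, linked at another port. If the sequence has only one literal, use two or three copies linked at ports, so that again each end feature avoids the port of its link. Unfolding gives a frame of type A if the stem has arity at least 3, or $j_1$ is not a root, or some link is not at a port.

It remains to consider a binary stem for which all incomparable pairs consist of roots. Then all features are roots, and there are at least three.

Suppose no component of the port graph has three features. Take a minimal set of such components that is connected by links and has at least three features. It has at least two members, so two members can each be removed without disconnecting it. Each of these two has a feature that no other member has. A shortest linked sequence between these features, within the chosen components, has a link that is not at a port. This gives type A again.

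Otherwise one component has three features. If two of them are $(\alpha,a)$ and $(\beta,a)$ for a constant $a$, use $(\alpha,a)$, $(\alpha,\beta)$ and $(\beta,\alpha)$ instead. Take three edge-disjoint paths from one vertex to vertices with these features. Replace an empty path by one that follows an edge and returns. Unfolding gives type B.

*Suppose $z$ has no bad block.* Then it has a bad cloud, say of $\{\alpha,\beta\}$. Take a shortest path in the cloud between two nodes whose exits are different and are not an exceptional pair. Its ends are double blocks $B_1,B_2$. Its inner nodes have no exits, so they are distinct linear blocks. Its edges are terms $x_1,\dots,x_r$. Join consecutive terms by shortest linked sequences in the linear blocks. In such a block the term at the junction address is a variable, so the condition for unfolding also holds at the ends of these sequences.

If $B_1=B_2$, then its features are $(\alpha,\beta)$ and $(\beta,\alpha)$, and all its links are at ports. A path in its port graph closes the cycle, giving type D.

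If $B_1\neq B_2$, let $j_i$ be the feature of $B_i$ that gives the exit. It is the only possible symbol feature of $B_i$. So the port graphs contain paths from $x_1$ to $j_1$ and from $x_r$ to $j_2$. Replace empty paths as before, and unfold.

To see that this is type C, suppose $j_1$ and $j_2$ mention the same constant. They do so at different ports $\gamma_1,\gamma_2$, because $B_1\neq B_2$. Then the other features of the two blocks are $(\gamma_1,\gamma_2)$ and $(\gamma_2,\gamma_1)$. The exits are thus an exceptional pair, contrary to our choice. □

## 4 Two Lower Bounds on the Number of Hypotheses

From now on $V\subseteq\mathcal S_m$ is closed and $N=N(V)$.

Let $\gamma$ be a side address of $\alpha$. A *move* between two terms, called its *points*, consists of two literals. They have these terms at $\alpha$ and a common new variable at $\gamma$, and are otherwise as general as possible. For example, $\{P(x,y),P(x',y)\}$ is a move between $x$ and $x'$.

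A *site* is a free address or a junction. For each site we fix two kinds of moves, *black* and *white*. For a free address they use two different side addresses. For a junction $\{\alpha,\beta\}$, black moves have their points at $\alpha$ and white moves at $\beta$.

### 4.1 Generalizations of a Thick Sentence

**Lemma 12.** *There is a constant $c'$ with the following property. For every thick $z$ and $n\geq1$ there are thick sentences $z_\pi\succeq z$, one for each permutation $\pi$ of $\{0,\dots,n-1\}$, with at most $|z|+26n+c'$ literals. Each equivalence class contains $z_\pi$ for only $O((|z|+n)^3)$ permutations. The reduced form of $z_\pi$ has a variable that occurs in at least $2n$ literals.*

*Proof.* Take a frame for $z$. We split one of its variables into separate variables, the *ends*, and connect these by a network of moves. The other points of the network are new variables, called *inner* points.

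*The variable and the moves.* In type A with a link at a free address, split that link and use the moves of that site. In types C and D, split $x_1$ and use the moves of the junction. In type B, split the central variable into three ends and use only black moves, with their points at the central port.

In the remaining case of type A, the stem is binary, all links are at ports, and there is a root $(\gamma,f)<j_1$. Split the link of the literal that carries $j_1$. It is at the other port. Black moves have side address $\gamma$. White moves are the same, with the common variable replaced by $f$ applied to new variables.

*The network.* If there are two ends, attach a path of three black moves to each, leading to points $s$ and $s'$. Join $s$ to $s'$ by three paths of four moves. The $i$-th move of the $i$-th path is white and all others are black. Let $u_0,u_1,u_2$ be the midpoints of these paths. If there are three ends, attach paths of three black moves that lead directly to $u_0,u_1,u_2$.

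In both cases add points $y_0,\dots,y_{6n-1}$ and the black moves
$$y_i\,u_{i\bmod3}\quad(i<6n),\qquad y_i\,y_{i+1}\quad(i<6n-1),\qquad y_{3i}\,y_{3n+3\pi(i)+1}\quad(i<n).$$
This defines $z_\pi$. It has the stated size and retains the bad block or cloud. It subsumes the frame, since we can send all points back to the split variable.

Let $\theta$ be a retraction of $z_\pi$ onto a reduced subset $r$.

*The points $s,s'$, or in type B the points $u_i$, are fixed.* It suffices to show that they occur in $r$. In types A and B, the image of the main block is connected by links and has all the carried features. These occur together in no other block, and in the main block each occurs only at its own end. So the image passes through the points in question.

In types C and D, deleting the literals that contain $s$, or those that contain $s'$, leaves a thin sentence. To label it, take a zigzag as central. In a part that is attached to this zigzag at the junction address $\alpha$, the literals of moves and of stretches between turns are central if their points or turns are at $\alpha$, and outer if they are at $\beta$. The same applies with $\alpha$ and $\beta$ interchanged. Branching partners of carried features are outer. In type C the two zigzags lie in different components, because no constant occurs twice. Since $r$ is thick, both $s$ and $s'$ occur in it.

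*Moves go to moves.* Suppose $x,x'$ are joined by a move and $x\theta$ is an inner point. Then the first literal of the move is mapped to a literal of a move at $x\theta$. The variables at the side address of this image occur in no other move. So the second literal is mapped to the same literal or to its mate. Hence $x'\theta$ equals $x\theta$ or is joined to it by a move. In the latter case a white move goes to a white move, as is seen from the side address, the address of the point, or the symbol $f$.

With two ends, all points within two moves of $s$ or $s'$ are inner. So each of the three paths is mapped to a path of at most four moves from $s$ to $s'$. The position of its white move forces it onto itself. Thus the $u_i$ are fixed in all cases.

*The points $y_i$ are fixed.* The point $y_i\theta$ is within one move of $u_{i\bmod3}$ and within two moves of another $u_h$. Only the points $y_{i'}$ with $i'\equiv i\pmod3$ have this property. Every move between two points $y_a,y_b$ with $a<b$ satisfies $b\equiv a+1\pmod3$. Therefore the indices of $y_0\theta,\dots,y_{6n-1}\theta$ increase strictly, and $y_i\theta=y_i$.

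So $r$ contains all the displayed moves, and $u_0$ occurs in at least $2n$ of its literals. Given $r$ and the variables $u_0,u_1,u_2$, we recover the points $y_i$ and their residues by the distance conditions above. Direct the moves between them from residue $h$ to residue $h+1$. The result is acyclic and has a unique Hamiltonian path, which gives the indices and hence $\pi$. There are $O((|z|+n)^3)$ choices of three variables in $r$. □

By Lemma 9, we can fix $n_0$ so that no variable of a minimal thick sentence occurs in $2n_0$ or more literals. Put $c_0=26n_0+c'$. Let $\ell$ be the least number of literals in a thick member of $V$, or $m+1$ if there is none. Define
$$F=m-\ell+c_0.$$
A sentence of $\mathcal S_m$ is *tight* if each of its thick subsets has at least $m-F$ literals.

**Lemma 13.** *$F^F$ is bounded by a polynomial in $m$ and $N$. Every sentence in $V\cup\partial V$ is tight.*

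*Proof.* Put $n=\lfloor(m-\ell-c')/26\rfloor$. If $n<1$, then $F=O(1)$. Otherwise apply Lemma 12 to a smallest thick member of $V$. All $z_\pi$ are in $V$, so $n!=O(m^3N)$, while $F=O(n)$.

Subsets of members of $V$, and proper subsets of members of $\partial V$, are in $V$. If they are thick, they have at least $\ell$ literals. So a counterexample to tightness would be a minimal thick $q\in\partial V$ with $|q|<\ell-c_0$. Lemma 12 with $n=n_0$ gives a thick generalization of $q$ with fewer than $\ell$ literals. By the choice of $n_0$ it is not equivalent to $q$. So it lies in $V$, contradicting the definition of $\ell$. □

### 4.2 Open Sentences

The border may be large even if all of $V$ is thin. We need a second parameter for this situation.

Let $y$ be a sentence, and let $u,u'$ be terms that both occur in $y$ at the address, or at both addresses, of a site. Let $w$ be a word over {black, white} that contains both letters. Write $y_w$ for $y$ together with a path of moves from $u$ to $u'$, coloured according to $w$, with new inner points.

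For a free address, the path merges the blocks of $u$ and $u'$. For a junction, it joins their clouds without merging any old blocks. It gives no old block a new feature, except by the merger, and all new blocks are linear and give no exits. So whether $y_w$ is thick does not depend on $w$.

If the path is *cut*, by deleting a literal or separating the two occurrences of a joint, then the result subsumes $y$. Indeed, the two halves can be folded onto literals of $y$ that contain $u$ and $u'$.

**Definition 14.** A thin sentence $y$ is *open* if $y_w$ is thick for some site and some $u,u'$. Let $G$ be $m$ minus the least number of literals in an open member of $V$. If there is none, let $G=0$.

Openness can be tested in polynomial time, and the reduced form of an open sentence is open. So both $F$ and $G$ can be computed from the list of $V$.

**Lemma 15.** *$2^G$ is bounded by a polynomial in $m$ and $N$.*

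*Proof.* We may assume that $G$ is large. Take a smallest open $y\in V$, with its site and its terms $u,u'$. Consider the words $w$ of length $\lfloor G/2\rfloor$ that begin with a fixed alternating word of sufficiently large constant length $c_1$. Each $y_w$ has $m-1$ or $m$ literals.

There is a reduced $g\in V\cup\partial V$ with $g\succeq y_w$ and $g\not\succeq y$. If $y_w\in V$, take its reduced form, which is thick. Otherwise take a member of $\partial V$ that subsumes $y_w$. We show that one $g$ serves at most $m^{12}$ words.

Let $I=g\theta\subseteq y_w$. Neither $I$ nor its reduced subset subsumes $y$, so both contain the whole path. The alternating part of the path has at least $c_1$ literals with a feature or with a stem of arity at least 3. By Lemma 8(2), $I$ is thick.

Add to $I\cap y$ at most four literals of $y$, so that $u$ and $u'$ occur at the required addresses. The result is an open member of $V$. By the choice of $y$, it follows that $|I|\geq|y_w|-4\geq m-5$.

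Hence a most general unifier of at most five pairs of literals turns $g$ into a sentence $g'$ that maps bijectively onto $I$. There are at most $m^{10}$ choices of these pairs.

The preimages in $g'$ of consecutive path literals share a variable whose image contains their joint. Otherwise we could rename the joint in one of the two images, and $g'$ would subsume $y_w$ with its path cut. Preimages of inner path literals share variables with no literals other than these neighbours. So the first two preimages determine the whole sequence.

The addresses of a variable shared by consecutive preimages are those of the joint, except possibly for the same unary steps at their ends. For a free address, this reveals the side address of every move. For a junction, it reveals where the colour changes. In both cases $w$ is determined.

We conclude that $N\geq2^{\lfloor G/2\rfloor-c_1}/m^{12}$. □

*Example 3.* Let $\Lambda$ consist of the variants of $P(x,y,z)$, and let $V$ be the set of generalizations of $\{P(x,y,z),P(z,u,w)\}$. Its list has three members. This sentence is open, since a path at the first port merges its two blocks into a bad one. So $|\partial V|=2^{\Omega(m)}$. The size of the border can therefore not be left out of the bound in Theorem 3.

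## 5 Computing the Border

### 5.1 A Subsumption Test for Tight Sentences

Suppose a sentence consists of a minimal thick $z$ and at most $F$ more literals, as every tight thick sentence does. *Mark* the literals outside $z$, their neighbours, and the literals whose degree in $\Gamma(z)$ is not 2. If this marks nothing, mark any one literal. By Lemma 9 there are $O(F)$ marked literals, all degrees are $O(F)$, and every unmarked literal has degree 2.

**Lemma 16.** *For $p\in\mathcal S_m$ and tight $t$, we can decide $p\succeq t$ in time $m^{O(1)}F^{O(F)}$.*

*Proof.* We may assume that $p$ is connected and, by Lemma 8(3), thick. Find a minimal thick $z\subseteq p$ by deleting literals. If $t$ is thin or $|z|<m-F$, then the answer is no. Otherwise mark literals in both $p$ and $t$ as above.

Suppose $p\theta\subseteq t$. The image is thick, so $|p|-|p\theta|\leq F$. Take a spanning tree of $\Gamma(p)$ with a marked root. Join every other marked literal to its nearest marked ancestor. This gives $O(F)$ paths with disjoint interiors.

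The image of such a path, of length $e$, is a walk in $\Gamma(t)$, possibly with pauses, that has at most $F$ repetitions. Removing pauses and immediate returns leaves a walk with the same ends and length between $e-2F$ and $e$. This walk is determined by its start, its length, its first edge, and the edges it takes at marked literals of $t$. All the walks together make $O(F)$ visits to marked literals, again because $|p|-|p\theta|\leq F$.

So the images of the marked literals of $p$ are determined by the image of the root and by $O(F)$ numbers of size $O(F)$. Try all $mF^{O(F)}$ possibilities. For each, check that the marked literals match their images consistently. The unmarked literals form paths and share variables only with their neighbours. Each such path can therefore be checked like the zigzag in Lemma 8. □

### 5.2 Local Inverse Reduction

Let $v$ be the largest number of variables in an allowed literal.

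**Definition 17.** A *local inverse reduction* of a reduced sentence $r$ is a sentence $r\cup D$ such that:

1. $|D|\leq F$, and every literal of $D$ contains a *new* variable, one that is not in $r$;
2. some substitution of the new variables maps $D$ into $r$;
3. $D$ consists of at most $v$ *groups*, a group being a maximal subset connected by shared new variables.

A frame is *confined* if the following holds, where $c$ is the constant of Lemma 11. In type A, at most $G+c+2$ literals lie between any two links at the same free address. In types C and D, at most $G+c+2$ literals lie between $x_1$ and $x_r$. Frames of type B are always confined.

The *candidates* are the members of $\mathcal S_m$ among the following sentences:

- **C1.** the sentences in the list of Lemma 8(1);
- **C2.** a local inverse reduction of a thick sentence in the list of $V$, with one arbitrary literal added;
- **C3.** the result of an elementary substitution on a sentence in the list of $V$;
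- **C4.** a confined frame with at most $m+c$ literals, after applying a most general unifier of at most $c$ pairs of its literals.

**Lemma 18.** *The candidates can be generated in time polynomial in $m$ and $N$. Every member of $\partial V$ is a candidate.*

*Proof.* C1 and C3 are clearly polynomial.

For C2, order each group so that every literal after the first shares a new variable with an earlier one. Choose the images in $r$ first. There are at most $m$ choices for the first literal of each of the at most $v$ groups. Every later image equals or is adjacent to an earlier one, which leaves $O(F^2)$ choices because $r$ is tight. Then choose each literal of $D$, using the variables of its image and a pool of $vF$ new variables. With the added literal, there are $m^{O(1)}F^{O(F)}$ possibilities for each $r$.

For C4, a link that is not at a free address is at a port of a binary stem, and consecutive such links alternate between the ports. So a confined frame consists of $O(1)$ zigzags and $O(1)$ chains of length $O(G+1)$. A zigzag is given by its length and $O(1)$ further data, and a chain by the addresses of its joints. This gives $m^{O(1)}2^{O(G)}$ possibilities. Lemmas 13 and 15 now prove the time bound.

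Let $q\in\partial V$. If $q$ is thin, it is in C1.

Suppose that $q-L$ is thick for some $L\in q$. Let $\theta$ be a retraction of $q-L$ onto its reduced subset $r$, and put $D=(q-L)\setminus r$. Then $r$ is thick and is in the list of $V$. Since $q$ is tight, $|D|\leq F$. Every literal of $D$ has a new variable, for otherwise $\theta$ would fix it.

Every group has a new variable that occurs in $L$. If some group did not, then restricting $\theta$ to its new variables would map $q$ onto a proper subset. So there are at most $v$ groups, and $q$ is in C2.

Finally, let $q$ be minimal thick, and let $z$ be a frame given by Lemma 11. We claim that $z$ is confined. Suppose that $d>c+2$ literals lie between two joints of the kind in Definition 17. Delete all of these literals except the first and the last, and call the result $y$. Then
$$|y|\leq|q|+c+2-d<|q|.$$
So $y$ subsumes a proper subset of $q$. Hence $y$ is thin and belongs to $V$. A path of moves between the two joints restores the bad block or cloud, so $y$ is open. Therefore $m-G\leq m+c+2-d$, which proves the claim.

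The image of $z$ in $q$ is thick, so it is all of $q$. A most general unifier of at most $c$ pairs of literals thus turns $z$ into a sentence $z'$ with $q=z'\theta$ and $|z'|=|q|$. If $z'$ is a variant of $q$, then $q$ is in C4.

Otherwise let $r$ be the last sentence before $q$ in the sequence of Lemma 1(2). It is thick. Its proper subsets map to proper subsets of $q$, so they are thin, and $r$ is reduced. Since its rsize is smaller than that of $q$, we have $r\succ q$. So $r$ is in the list of $V$, and $q$ is in C3. □

### 5.3 The Algorithm

**Algorithm 1** *(Border) Let $m$ and the list of a closed set $V\subseteq\mathcal S_m$ be given.*

1. Compute $F$ and $G$, and generate the candidates.
2. Keep a candidate $p$ if $p\notin V$, and $p-L\in V$ for all $L\in p$, and either $p$ is thin or $|p|\geq m-F$.
3. Output, without duplicates, the kept sentences that are not properly subsumed by another kept sentence.

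*Proof of Theorem 3.* A sentence of $\mathcal S_m$ is in $V$ iff it subsumes a member of the list. These members are tight, so Lemma 16 provides the tests in step 2. The kept sentences are reduced and tight, so it also provides the tests in step 3. By Lemmas 13 and 18, the total time is polynomial in $m$ and $N$.

By the same lemmas, all members of $\partial V$ are kept. None of them is properly subsumed by a sentence of $\mathcal S_m$ outside $V$. Every other kept sentence is properly subsumed by a member of $\partial V$. So the output is $\partial V$.

Now let $V$ be closed in $\mathcal H_m$, and write $\partial V$ for its border in $\mathcal H_m$. Let $V_0$ be the set of members without a positive literal. It is a closed set for the negative allowed literals, and $\partial V_0\subseteq\partial V$.

For each of the finitely many allowed positive literals $H$, regard the variables of $H$ as new constants. The negative allowed literals then give a set $\Lambda_H$ that is closed under generalization and finite up to variants. Let $V_H$ be the set of bodies $b$ over $\Lambda_H$, with at most $m-1$ literals, such that $\{H\}\cup b\in V$. For sentences with head $H$, subsumption is subsumption of these bodies. So $V_H$ is closed, and its list can be read from that of $V$. Every member of $\partial V$ with head $H$ has its body in $\partial V_H$.

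We claim that $|\partial V_H|\leq m^2|\partial V|$. Let $b\in\partial V_H$, and choose $g\in\partial V$ that subsumes $\{H\}\cup b$. Define a body $b'$ as follows.

- If $g$ has a head, match it to $H$ and take the resulting body.
- If $g$ has no head and fewer than $m$ literals, take $g$ itself.
- Otherwise the substitution identifies two literals of $g$. Apply their most general unifier to $g$.

In all cases $|b'|\leq m-1$, $b'\succeq b$ and $b'\notin V_H$. So $b'\sim b$. Each $g$ gives at most $m^2$ possible bodies $b'$, which proves the claim.

Hence the first part computes $\partial V_0$ and all $\partial V_H$ in time polynomial in $m$ and $N$. After restoring the heads, we have a set of sentences outside $V$ that contains $\partial V$. It remains to keep its most general members. To test whether one of them subsumes $\{H\}\cup b$, form its possible bodies $b'$ as above, discard those that are not over $\Lambda_H$, and test $b'\succeq b$. Lemma 16 applies because $b$ is tight for $V_H$. □

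## 6 Refinement in Model Inference

Theorem 3 describes one step of a search. It also bounds the whole search.

**Corollary 19.** *Fix $\Lambda$. Let $U$ be closed in $\mathcal S_m$ or in $\mathcal H_m$, and let an oracle for membership in $U$ be given. The list and the border of $U$ can be computed in time polynomial in $m$ and $N(U)$. The oracle is asked exactly once about each of these $N(U)$ sentences, and about no others.*

*Proof.* Start with $V=\emptyset$. Compute $\partial V$, and ask about a member that has not been asked about before. Lemma 16 recognizes earlier questions. If the answer is yes, add the sentence to the list of $V$. The set $V$ remains closed and contained in $U$.

Every member of $\partial V$ has all its proper generalizations within the space in $U$, so it is in the list or the border of $U$. Thus $N(V)\leq N(U)$ throughout. When all members of $\partial V$ have been answered no, we have $V=U$, because a member of $U\setminus V$ would be subsumed by one of them. □

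In model inference, $U$ is the set of sentences of the space that are false in the unknown model. The conjecture is $\partial V$, and a member is moved to $V$ when Shapiro's backtracing algorithm refutes it. At every stage, each true sentence of the space is subsumed by a member of the conjecture. Whatever the order of the refutations, forming all the conjectures takes time polynomial in $m$ and $N(U)$. The time for derivations and backtracing is additional.

The corollary also applies when $U$ is the set of conjunctive queries that are frequent in a database, for any notion of frequency that is preserved under generalization. The oracle then evaluates a query.

## 7 Comparison with Earlier Work

The operator $\rho_{\mathrm r}$ of [15], computed by full inverse reduction, does not meet the bound of Corollary 19. In Example 1 it generates exponentially many sentences to find three. A search with Laird's operator [8], which does not reduce its hypotheses, visits the same sentences. Lemmas 8 and 12 also show how much can be gained by reduction.

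**Corollary 20.** *Fix $\Lambda$, and let $U$ be a set of sentences of arbitrary length that is closed under generalization. The number of its reduced members with at most $m$ literals is $m^{O(1)}$ if all members are thin. Otherwise it is $m^{\Theta(m)}$ for all $m$ above a bound depending on $U$.*

*Proof.* The first case is Lemma 8. In the second, apply Lemma 12 to a fixed thick member, with $n=m/26-O(1)$, where this constant depends on that member. The whole of $\mathcal S_m$ has $m^{O(m)}$ members. □

So, once a thick sentence is false and $m$ is large compared with it, the number of all sentences is polynomial in the number of reduced false ones. In that range even exhaustive search is output-polynomial. Algorithm 1 is needed to obtain a single polynomial for all $V$ and $m$, including the cases in which no thick sentence, or only a long one, has been refuted.

Van der Laag and Nienhuys-Cheng later proved that no refinement operator for unrestricted clauses is locally finite, complete and proper, and constructed such operators for finite spaces [16]. Arias and Khardon [1] found exponentially long chains and large branching among clauses of bounded size. Ten Cate and Dalmau [2] compute complete sets of proper generalizations in polynomial time for conjunctive queries that satisfy an acyclicity condition.

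Our border is the negative border of Mannila and Toivonen [9], who showed that levelwise search evaluates exactly the members of a closed set and of its border. Their count concerns evaluations, and leaves the generation of candidates to the particular language. Levelwise searches for first order queries were developed by Dehaspe and Toivonen [3] and by Goethals and Van den Bussche [4]. Ramon and Nijssen [12] obtained polynomial delay for monotone classes of graphs, where patterns are identified up to isomorphism. We know of no earlier output-polynomial bound modulo subsumption for arbitrary closed sets and unrestricted sharing of variables.

Several of our tools have precedents. For one binary predicate, the boundary in Example 2 is the one between oriented paths of height 3 and 4 found by Nešetřil and Zhu [10]. Lemma 12 uses the standard method of encoding graphs by replacing their edges with small structures [6]. Local inverse reduction is a restriction of the inverse reduction algorithm of [15].

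## 8 Conclusions

For a fixed finite language and a fixed bound on the size of literals, we showed that a top-down search through reduced sentences, or reduced Horn sentences, can be carried out in time polynomial in the length bound and the number of inequivalent hypotheses. The cost of testing hypotheses against the data is not included. The amount of inverse reduction that is needed, and the cost of the subsumption tests, are both controlled by the smallest refuted thick sentence, which also forces the number of hypotheses to be large.

We have not tried to keep the degree of the polynomial small, and we make no claim about practical speed. It remains open whether the dependence on the number of hypotheses can be made linear, and whether the bound on the size of literals can be part of the input.
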